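# A cube-root limit on safe and efficient off-policy control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Munos et al. (2016) proved that online Retrace($\lambda$) and Watkins' Q($\lambda$) converge to $Q^*$ when two transition operators commute asymptotically, and asked whether this assumption can be removed. We show that it cannot, and we determine up to a constant factor the range of $\lambda$ in which it is unnecessary. Let all state-action pairs be updated at a common rate. If $\lambda\le\frac16(1-\gamma)^{1/3}$, the iterates converge a.s. under arbitrary behaviour policies. If $\lambda\ge500(1-\gamma)^{1/3}$, there are a finite MDP and fully exploring behaviour policies for which, with probability close to one, the greedy policy is suboptimal at every iteration. The example applies to every trace rule, Markovian or not, that has bounded weights, stays below $\lambda$ times the importance ratio, and uses the $\lambda$-return on-policy.

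---

Retrace($\lambda$) was designed to have low variance, to tolerate any behaviour policy, and to use long returns when the data are nearly on-policy (Munos et al., 2016). For policy evaluation it does all three. For online control, its guarantee has an extra hypothesis: $P^{\pi_k}$ and $P^{\pi_k\wedge\mu_k}$ must commute in the limit. This holds, for instance, when the greedy action has the same behaviour probability in every state. Removing the hypothesis is the first open question of that paper.

Without it, the contraction argument of Harutyunyan et al. (2016) covers $\lambda<(1-\gamma)/(2\gamma)$. Daley et al. (2023) state an inequality that would cover every $\lambda$, but it does not hold in the stated generality (Section 4.2).

On the negative side, optimistic policy iteration can oscillate when states are updated at different rates (Williams and Baird, 1993; Bertsekas and Tsitsiklis, 1996, Example 5.12; Chen, 2026). With a common rate and uncut traces it converges (Tsitsiklis, 2002). Those examples therefore do not tell us whether *cutting traces* is itself harmful.

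We show that it is, and that the harm begins at $\lambda\asymp(1-\gamma)^{1/3}$. Below this scale, one needs neither commutativity, nor Markovian traces, nor increasingly greedy targets. Above it, convergence fails for every trace rule with the three properties of Retrace.

## 1 Notation

We use a finite MDP $(\mathcal X,\mathcal A,\gamma,P,r)$, with Bellman operators $\mathcal T^\pi$ and $\mathcal T$ and optimal value functions $Q^*$ and $V^*$. For a function $J$ of the state, let $PJ(x,a):=\sum_yP(y|x,a)J(y)$. We write
$$V_Q(x):=\max_aQ(x,a),\qquad \delta(Q):=\mathcal TQ-Q.$$
The norm is the supremum norm, inequalities are componentwise, and $z_\pm:=\max(\pm z,0)$.

**Return-based operators.** For a target policy $\pi$, a behaviour policy $\mu$ and traces $c_s$,
$$\mathcal RQ(x,a):=Q(x,a)+\mathbb E_\mu\Big[\sum_{t\ge0}\gamma^tc_1\cdots c_t\big(r_t+\gamma\mathbb E_\pi Q(x_{t+1},\cdot)-Q(x_t,a_t)\big)\Big].$$
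The traces may depend on the history. We assume
$$0\le c_s\le\lambda\,\pi(a_s|x_s)/\mu(a_s|x_s),\qquad\lambda\in[0,1].\tag{1}$$
Taking expectations term by term gives
$$\mathcal RQ-Q=\sum_{t\ge0}N_t(\mathcal T^\pi Q-Q),\tag{2}$$
where $N_0=I$ and $N_t$ is a non-negative matrix with row sums at most $(\gamma\lambda)^t$. The proof of Theorem 1 of Munos et al. (2016) shows that
$$\mathcal RQ-\mathcal RQ'=L(Q-Q'),\quad\text{with }L\ge0\text{ and row sums at most }\gamma.\tag{3}$$

## 2 Off-Policy Control Algorithms

We study the iteration
$$Q_{k+1}=Q_k+\alpha_k(\mathcal R_kQ_k-Q_k+\omega_k).\tag{4}$$
The operator $\mathcal R_k$ is built from policies $\pi_k,\mu_k$ that are measurable with respect to the past $\mathcal F_k$. The stepsizes $\alpha_k\in(0,1]$ are deterministic scalars with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. The noise satisfies
$$\mathbb E[\omega_k|\mathcal F_k]=0,\qquad\mathbb E[\|\omega_k\|^2|\mathcal F_k]\le C_0(1+\|Q_k\|^2).$$
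We put $t_k:=\sum_{i<k}\alpha_i$.

Iteration (4) describes sampling one trajectory from each pair. It also describes the every-visit algorithm with equal effective stepsizes (Section 3.3). A common rate is implicit in the proof of Munos et al., which moves $\alpha_k$ through $P^{\pi_k}$.

**Definition 1.** A trace rule computes $c_s$ from the probabilities $\pi(a_i|x_i)$ and $\mu(a_i|x_i)$, $1\le i\le s$. It is *$\lambda$-admissible* if it has the following properties.

1. *Low variance:* the products $c_1\cdots c_s$ are bounded by a constant.
2. *Safety:* condition (1) holds.
3. *Efficiency:* $c_s\to\lambda$ when $\pi(a_i|x_i)=1$ and $\mu(a_i|x_i)\to1$ for all $i\le s$.

Retrace($\lambda$), with $c_s=\lambda\min(1,\pi/\mu)$, is $\lambda$-admissible. So is Tree-backup, with $c_s=\lambda\pi$ (Precup et al., 2000). For deterministic greedy targets, both reduce to Q($\lambda$) of Watkins (1989). The non-Markovian trace $c_s=\lambda\min(1/(c_1\cdots c_{s-1}),\pi/\mu)$ suggested by Munos et al. is also $\lambda$-admissible.

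| Behaviour policies | Range of $\lambda$ | Retrace in (4) | Source |
|---|---|---|---|
| Asymptotically commuting | $[0,1]$ | converges | Munos et al. |
| Arbitrary | $\lambda<(1-\gamma)/(2\gamma)$ | converges | argument of Harutyunyan et al. |
| Arbitrary | $\lambda\le\frac16(1-\gamma)^{1/3}$ | converges | Theorem 1 |
| Arbitrary | $\lambda\ge500(1-\gamma)^{1/3}$ | can fail | Theorem 2 |

*Table 1: Guarantees with greedy targets and a common update rate.*

## 3 Analysis of the Critical Trace Parameter

### 3.1 Convergence

**Theorem 1.** *Let the traces satisfy (1) with $\lambda\le\frac16(1-\gamma)^{1/3}$, and let the behaviour policies be arbitrary. Suppose that for all $x$,*
$$V_{Q_k}(x)-\mathbb E_{\pi_k}Q_k(x,\cdot)\le\varepsilon_k(1+\|Q_k\|),\qquad\varepsilon_k\to0.$$
*Then $Q_k\to Q^*$ a.s., from any $Q_0$.*

The proof uses the fact that a slightly perturbed value iteration can oscillate only slowly. The following lemma, proved in Appendix A, makes this precise.

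**Lemma 1.** *Let $(q_t)_{t\in\mathbb R}$ be a Lipschitz curve of Q-functions with diameter at most $M$. If $\|\dot q_t-\delta(q_t)\|\le\eta$ for a.e. $t$, then*
$$\sup_t\|\delta(q_t)\|\le4\sqrt{\eta M}+\eta.$$

*Proof (Theorem 1).* Condition (1) weakens as $\lambda$ grows, so we may take $\lambda=\frac16(1-\gamma)^{1/3}$. Put $\beta:=\lambda/(1-\lambda)$ and $w:=1.25\lambda$. Since $\lambda\le1/6$,
$$\beta\le1.2\lambda\le0.2,\qquad\lambda e^w\le w.$$

**A limiting curve.** By (2) and (3), $\|\mathcal R_kQ\|\le\gamma\|Q\|+\|r\|/(1-\gamma)$. An iteration of the form (4) whose operators obey such a bound is a.s. bounded under our stepsize and noise conditions (Bertsekas and Tsitsiklis, 1996, Proposition 4.7). Hence the martingale $\sum\alpha_k\omega_k$ converges a.s. Fix a sample path with both properties, and let $M:=\limsup\|Q_k-Q^*\|$.

Interpolate the iterates linearly at the times $t_k$, and shift the time origin along a subsequence attaining $M$. Up to uniformly vanishing errors, the shifted curves have a common Lipschitz constant. A further subsequence therefore converges locally uniformly to a Lipschitz curve $(q_t)_{t\in\mathbb R}$ with
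$$\|q_t-Q^*\|\le M=\|q_0-Q^*\|.$$

Let $u_k:=\mathcal R_kQ_k-Q_k$. Any componentwise bound on $u_k$ by a continuous function of $Q_k$, valid up to $o(1)$, passes to $\dot q$ a.e. To see this, sum the bound over a time interval and take the limit. We use three such bounds:
$$\|u_k-\delta(Q_k)\|\le\beta\|\delta(Q_k)\|+o(1),\tag{5}$$
$$u_k\le Q^*-Q_k+\gamma\|(Q_k-Q^*)_+\|,\tag{6}$$
$$u_k\ge\delta(Q_k)-\gamma\lambda P\Psi(Q_k)-\lambda\beta\|\delta(Q_k)\|-o(1),\tag{7}$$
where
$$\Psi(Q)(y):=\max_b\Big[\delta(Q)(y,b)+\frac{V_Q(y)-Q(y,b)}w\Big]_-.$$

Bound (5) follows from (2), since $\mathcal T^{\pi_k}Q_k-\mathcal TQ_k\to0$. Bound (6) follows from (3), since $\mathcal R_kQ^*\le Q^*$ by (2).

For (7), the terms $t\ge2$ of (2) have total norm at most $\lambda\beta\|\delta(Q_k)\|+o(1)$. Up to $o(1)$, the term $t=1$ equals
$$\gamma\sum_yP(y|x,a)\sum_bm(y,b)\,\delta(Q_k)(y,b),\qquad0\le m(y,b)\le\lambda\pi_k(b|y).$$
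By the hypothesis on $\pi_k$, adding $(V_{Q_k}(y)-Q_k(y,b))/w$ to each residual changes this expression by $o(1)$. This gives (7).

**Upper bound on $q-Q^*$.** Let $M_+:=\sup_t\|(q_t-Q^*)_+\|$. Integrating the limit of (6) from $-\infty$ gives $M_+\le\gamma M_+$. Thus $Q^*-M\le q_t\le Q^*$, and the curve has diameter at most $M$.

**Upper bound on the residual.** Let $S:=\sup_t\|\delta(q_t)\|$. By (5), Lemma 1 applies with $\eta=\beta S$ and gives $(1-\beta)S\le4\sqrt{\beta SM}$. Hence
$$S\le\frac{16\beta}{(1-\beta)^2}M\le30\lambda M.\tag{8}$$

**Lower bound on $q-Q^*$.** Let $H_t:=V_{q_t}-V^*+M\ge0$. By (5), the map $t\mapsto\delta(q_t)$ is $2(1+\beta)S$-Lipschitz. So for every $(y,b)$,
$$\frac{q_t(y,b)-q_{t-w}(y,b)}w\le\delta(q_t)(y,b)+\big(\beta+(1+\beta)w\big)S.$$
Moreover, $V_{q_t}(y)-q_{t-w}(y,b)\ge H_t(y)-H_{t-w}(y)\ge-H_{t-w}(y)$. Together these give
$$\Psi(q_t)\le H_{t-w}/w+\big(\beta+(1+\beta)w\big)S.$$
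We insert this into the limit of (7), using $2\beta+(1+\beta)w\le3.9\lambda$:
$$\dot q_t+(q_t-Q^*)\ge-\gamma M+\gamma P\Big(H_t-\frac\lambda wH_{t-w}\Big)-3.9\lambda^2S.$$
Multiply by $e^t$ and integrate over $(-\infty,0]$. The middle term contributes a non-negative amount, because
$$\frac\lambda w\int_{-\infty}^0e^tH_{t-w}\,dt\le\frac{\lambda e^w}w\int_{-\infty}^0e^tH_t\,dt\le\int_{-\infty}^0e^tH_t\,dt.$$
Hence $q_0-Q^*\ge-\gamma M-3.9\lambda^2S$. Some component of $q_0-Q^*$ equals $-M$, so (8) gives
$$(1-\gamma)M\le117\lambda^3M=\tfrac{117}{216}(1-\gamma)M.$$
Thus $M=0$. ∎

### 3.2 Failure of convergence

**Theorem 2.** *Let $500(1-\gamma)^{1/3}\le\lambda\le1$. Fix a $\lambda$-admissible rule, and let $\pi_k$ be deterministic and greedy for $Q_k$, with arbitrary tie-breaking. There exist*

- *a finite MDP with rewards in $[-2,0]$,*
- *a non-empty open set of initial values $Q_0$, and*
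- *adaptively chosen behaviour policies with $\mu_k(a|x)\ge\mu_{\min}>0$,*

*such that, with probability at least $1-C\sum_k\alpha_k^2$,*
$$\|Q_k-Q^*\|\ge0.9\quad\text{and}\quad\|V^{\pi_k}-V^*\|\ge0.9\qquad\text{for every }k.$$
*The MDP, the open set, $\mu_{\min}$ and $C$ do not depend on the stepsizes.*

We will make the iterates follow a periodic curve. The contraction property (3) makes such a curve stable. Call a deterministic policy $\pi$ *$\rho$-greedy* for $Q$ if $Q(x,\pi(x))\ge V_Q(x)-\rho$ for all $x$. The next lemma is proved in Appendix B.

**Lemma 2.** *Let $Q^\circ_t$ be a periodic $C^2$ curve and let $\rho>0$. Suppose that for each $t$, and each $\pi$ that is $\rho$-greedy for $Q_t^\circ$, there is a random behaviour policy whose averaged operator $\overline{\mathcal R}$ satisfies*
$$\|\overline{\mathcal R}Q^\circ_t-Q^\circ_t-\dot Q^\circ_t\|\le(1-\gamma)\rho/8.\tag{9}$$
*Draw $\mu_k$ from the law associated with $(t_k,\pi_k)$, or take it uniform if there is none. If $\|Q_0-Q^\circ_0\|<\rho/4$, then $\sup_k\|Q_k-Q^\circ_{t_k}\|\le\rho/2$ with probability at least $1-C\sum\alpha_k^2$.*

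**Constants.** Put
$$\ell:=\frac\lambda2,\quad\theta:=\frac\lambda{2000},\quad h:=3-2\ell,\quad\nu:=1-\gamma^3,\quad\kappa:=\frac{\nu^2}{36},\quad\rho:=\gamma^3\kappa.$$
The hypothesis of Theorem 2 gives $\nu\le2.4\cdot10^{-8}\lambda^3$, and therefore
$$\gamma^3\ge0.99,\qquad\nu\le\theta^2/10,\qquad3\nu\le\ell^2\theta/1000.\tag{10}$$
Choose $\Delta\le\sqrt\kappa$ such that $h/\Delta$ is an integer. Then choose $K\ge10$ such that $e^{-K/2}\le(1-\gamma)\rho/16$ and $T:=2\pi K/\theta$ is a multiple of $\Delta$. Let $\mathbb G:=\Delta\mathbb Z/T\mathbb Z$, a finite set of phases.

**The wave.** Define a smoothed square wave $F$ by
$$\varphi(u):=K\cos(\theta u/K),\qquad F:=\frac1{1+e^{-\varphi}},\qquad W:=F(1-F).$$
It is even, $T$-periodic and decreasing on $[0,T/2]$, and $F(T/2-u)=1-F(u)$. Since $F'=W\varphi'$, we have $|F'|\le\theta W$. Call $u$ *steep* if $|\varphi(u)|\le K/2$. Then
$$|F'|\ge0.8\,\theta W\ \text{ at steep points},\qquad W\le e^{-K/2}\ \text{ elsewhere}.\tag{11}$$
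Let $f(u):=\int_0^\infty e^{-z}F(u-\ell z)\,dz$, so that $f+\ell f'=F$. Put
$$Z(u):=(f+3f'+3f''+f''')(u-h).$$

**Lemma 3.** *We have $|F''|\le2\theta^2W$, and $Z=F+\ell F'+R$ with $|R|\le40\theta^2W$.*

The crest of $F$ is nearly flat. We now touch it from above by mixtures of a rising copy and a falling copy of $F$. Since $F$ changes by at most $\theta/4$ between grid points, there is a grid point $s\in(T/4,T/2)$ with $F(s)\in[1/64,1/32]$. Let $\mathbb U:=\{i\in\mathbb G:F(i)\ge1-1/200\}$. For $i\in\mathbb U$, define $p_i$ by $(2p_i-1)F'(-s)=F'(i)$, and put
$$G_i(u):=F(i)-F(s)+p_iF(u-i-s)+(1-p_i)F(u-i+s),$$
$$I_i(u):=\gamma^3\big[p_i\,|f'+f''|(u-i-s)+(1-p_i)\,|f'+f''|(u-i+s)\big].$$

**Lemma 4.** *For every $i\in\mathbb U$ we have $p_i\in[1/4,3/4]$ and $G_i\ge F$. Moreover:*

*(a) If $G_i(u)-F(u)\le3\kappa$, then $|G_i'(u)-F'(u)|\le\sqrt\kappa$ and $I_i(u)\ge\theta/500$.*

*(b) If $F(u)>1-1/400$, then $G_i(u)-F(u)<\kappa$ for some $i\in\mathbb U$.*

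Lemmas 3 and 4 are proved in Appendix C.

*Proof (Theorem 2).*

**The MDP.** There are states $\mathsf A_j,\mathsf B_j,\mathsf C_j$ for $j\in\mathbb G$, and an absorbing state $\bot$ with reward zero. Rewards are the negatives of the following costs.

- The action *move* costs $0$. It sends $\mathsf A_j\to\mathsf C_{j+h}$, $\mathsf C_j\to\mathsf B_j$ and $\mathsf B_j\to\mathsf A_j$.
- The action *exit* costs $2$ and leads to $\bot$.
- At $\mathsf A_j$, the action $i\in\mathbb U$ costs $\gamma^3(F(i)-F(s)-2\kappa)\in[0.9,1]$. It leads to $\mathsf C_{j+h-i-s}$ with probability $p_i$, and to $\mathsf C_{j+h-i+s}$ otherwise. At $\mathsf B_j$ and $\mathsf C_j$ it acts as *exit*.

Always moving is optimal, so $V^*=0$.

**The curve.** Let $Q^\circ_t:=r-\gamma PJ_t$, where $J_t(\bot):=0$ and
$$J_t(\mathsf A_j):=(f+2f'+f'')(t+j),\quad J_t(\mathsf B_j):=\gamma(f+f')(t+j),\quad J_t(\mathsf C_j):=\gamma^2F(t+j).$$
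Write $u:=t+j+h$ and drop the time index. Direct substitution gives
$$\begin{aligned}(J+\dot J)(\mathsf B_j)&=\gamma J(\mathsf A_j),\\(J+\dot J)(\mathsf C_j)&=\gamma(J+\ell\dot J)(\mathsf B_j),\\(J+\dot J)(\mathsf A_j)&=Z(u).\end{aligned}\tag{12}$$
At $\mathsf A_j$, the value of $-Q_t^\circ$ is $\gamma^3F(u)$ for *move* and $\gamma^3(G_i(u)-2\kappa)$ for action $i$.

Fix $t$ and a policy $\pi$ that is $\rho$-greedy for $Q^\circ_t$. Since $|J|\le1.01$, this policy never exits. We must verify (9).

**Reduction to on-off traces.** Let $\mu^\circ$ be a deterministic policy, and let $\mu=(1-\zeta)\mu^\circ+\zeta\cdot\text{uniform}$. Put $\Lambda(x):=\lambda\,\mathbb I\{\mu^\circ(x)=\pi(x)\}$.

Consider a path $(x_1,a_1,\dots,x_n,a_n)$ and the weight $\prod_{m\le n}\mu(a_m|x_m)c_m$. By safety, the weight is zero unless all the actions agree with $\pi$. If they do, it tends to $\prod_m\Lambda(x_m)$ as $\zeta\to0$. This follows from efficiency when every $\Lambda(x_m)$ is non-zero, and from low variance otherwise.

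By dominated convergence in (2), $\mathcal RQ_t^\circ-Q_t^\circ\to-\gamma Pv$, where $v$ is the unique solution of
$$v(x)=-Q_t^\circ(x,\pi(x))-J(x)+\gamma\Lambda(x)\,Pv(x,\pi(x)).\tag{13}$$
The convergence is uniform, because $Q^\circ$ is bounded and there are finitely many pairs $(\pi,\mu^\circ)$. Fix $\zeta>0$ so that the error is at most $(1-\gamma)\rho/16$. Since $\dot Q^\circ=-\gamma P\dot J$, it remains to choose a random $\mu^\circ$ with
$$\|\mathbb Ev-\dot J\|\le e^{-K/2}.\tag{14}$$

**The behaviour policy.** Toss one fair coin $\xi\in\{-1,1\}$. Given $\xi$, let $\mu^\circ$ either follow $\pi$ or exit, independently across states, with probabilities such that
$$\mathbb E[\Lambda(x)|\xi]=\begin{cases}0&x=\mathsf B_j,\\ \ell\big(1+\xi\operatorname{sgn}\dot J(\mathsf B_j)\big)&x=\mathsf C_j,\\ \ell_0+\xi\ell_1&x=\mathsf A_j.\end{cases}$$
The numbers $\ell_0,\ell_1$ are chosen below, separately for each $j$. They will satisfy $|\ell_0-\ell|\le\ell/2$ and $|\ell_1|\le\ell/2$, so all these means lie in $[0,\lambda]$.

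From (12) and (13) we obtain $v(\bot)=0$ and
$$v(\mathsf B_j)=\dot J(\mathsf B_j),\qquad\mathbb E[v(\mathsf C_j)|\xi]=\dot J(\mathsf C_j)+\xi\ell\gamma|\dot J(\mathsf B_j)|.$$
Thus $\mathbb Ev=\dot J$ at all of these states.

At $\mathsf A_j$, let $y:=-Q_t^\circ(\mathsf A_j,\pi(\mathsf A_j))$, and let $\dot y$ be its time derivative with the action held fixed. By conditional independence,
$$\mathbb Ev(\mathsf A_j)=y-J(\mathsf A_j)+\mathbb E\big[(\ell_0+\xi\ell_1)(\dot y+\xi\ell I)\big].$$
Here $I=I_i(u)$ for action $i$, and $I=\gamma^3|f'+f''|(u)$ for *move*. By (12),
$$\mathbb Ev(\mathsf A_j)-\dot J(\mathsf A_j)=y+\ell_0\dot y+\ell_1\ell I-Z(u).\tag{15}$$
In the two cases below, all functions are evaluated at $u$.

**If $\pi(\mathsf A_j)$ is *move*.** Lemma 4(b) forces $F\le1-1/400$, since otherwise some action $i$ would be better by more than $\rho$. Hence $F\le400W$. By Lemma 3 and (10),
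$$D:=Z-\gamma^3(F+\ell F')=R+\nu(F+\ell F')$$
satisfies $|D|\le40\theta^2W+2\nu F\le120\theta^2W$.

Take $\ell_1=0$. If $u$ is steep, take $\ell_0=\ell+D/(\gamma^3F')$. Then (15) vanishes, and (11) gives $|\ell_0-\ell|\le240\theta\le\ell/2$. If $u$ is not steep, take $\ell_0=\ell$. Then (15) has absolute value $|D|\le e^{-K/2}$.

**If $\pi(\mathsf A_j)=i\in\mathbb U$.** Comparison with *move* gives $0\le G_i-F\le3\kappa$. By Lemma 4(a),
$$|y-\gamma^3F|\le2\kappa,\qquad|\dot y-\gamma^3F'|\le\sqrt\kappa,\qquad I\ge\theta/500.$$
Take $\ell_0=\ell+R/(\gamma^3F')$ if $u$ is steep, and $\ell_0=\ell$ otherwise. In both cases $|\ell_0-\ell|\le\ell/2$, and
$$|Z-y-\ell_0\dot y|\le2\nu+e^{-K/2}+2\kappa+\sqrt\kappa\le3\nu.$$
The choice $\ell_1:=(Z-y-\ell_0\dot y)/(\ell I)$ makes (15) vanish. It is allowed, because (10) gives
$$|\ell_1|\le\frac{\ell^2\theta/1000}{\ell\theta/500}=\frac\ell2.$$
This proves (14), and hence (9).

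**Conclusion.** On the event of Lemma 2, every $\pi_k$ is $\rho$-greedy for $Q^\circ_{t_k}$. For each $k$, some $j\in\mathbb G$ has $F(t_k+j+h)>1-1/400$. At this $\mathsf A_j$, the policy $\pi_k$ takes an action in $\mathbb U$, which costs at least $0.9$. Also $Q_k(\mathsf A_j,\textit{move})\le-0.9$, whereas $Q^*(\mathsf A_j,\textit{move})=0$. Finally, $\mu_k\ge\zeta/|\mathcal A|$. ∎

**Remark 1.** Pessimistic initialization does not restore the guarantee. Suppose that one trajectory is drawn from each pair and that rewards carry independent Gaussian noise. Then $Q_k$ has full support for $k\ge1$. Apply Theorem 2 from a time $k_0$ with $C\sum_{k\ge k_0}\alpha_k^2<1$. Convergence then fails with positive probability, for every $Q_0$ and every stepsize sequence allowed in (4).

### 3.3 Online algorithms

Theorem 3 of Munos et al. (2016) concerns every-visit Retrace updates along one trajectory per iteration. The expected increment at $(x,a)$ is
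$$\alpha_k(x,a)\,D_k(x,a)\,(\mathcal R_kQ_k-Q_k)(x,a),$$
where $D_k(x,a)$ is the expected number of visits.

In our MDP, start each trajectory at a uniformly chosen non-terminal pair and stop at $\bot$, whose values are held at zero. Since *exit* has probability at least $\mu_{\min}$, trajectory lengths have uniformly geometric tails. Consequently $D_k$ is bounded above and away from zero.

The stepsizes $\alpha_k(x,a):=\alpha_k/D_k(x,a)$ then satisfy the Robbins–Monro conditions and put the algorithm in the form (4). Greedy targets are increasingly greedy. So every hypothesis of that theorem holds except commutativity, and its conclusion fails.

## 4 Discussion of the results

### 4.1 Origin of the exponent

The same three factors of $\lambda$ appear in both proofs.

1. A persistent error of size $M$ can move at speed at most of order $\lambda M$. This is (8), and the wave $F$ attains it.
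2. Switching the trace at one state modulates this speed by a relative amount $\lambda$. This happens at $\mathsf C_j$.
3. Correlating the trace at the preceding state with that modulation produces a steady bias, at the price of another factor $\lambda$. This is the term $\ell_1\ell I$ in (15).

The resulting bias $\lambda^3M$ competes with the restoring force $(1-\gamma)M$.

### 4.2 Other topics of discussion

**Small steps are needed in Theorem 1.** Take two states, each with an action *stay* of reward $-1$ and an action *switch* of reward $0$. Let $\mu$ always stay, and suppose that $m:=\gamma/(1-\gamma\lambda)>1$. List *stay* first, and set
$$Q(1,\cdot)=(-1,-m),\qquad Q(2,\cdot)=(-1-m,\,0).$$
The greedy Retrace operator exchanges these two rows. So the iteration with $\alpha_k=1$ can cycle as soon as $\lambda>(1-\gamma)/\gamma$, and no contraction of the greedy operator around $Q^*$ can yield Theorem 1. The example also contradicts the inequality $\|\mathcal RQ-Q^*\|\le\gamma\|Q-Q^*\|$ that Theorem 5.3 of Daley et al. (2023) asserts for greedy targets and arbitrary $Q$.

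**Comparison to $Q^*(\lambda)$.** Trace cutting is also needed to reach the cube root. Take $c_s=\lambda$ on a ring of $N$ states, with $4\mid N$. The optimal action moves by $1$ for free, while $\mu$ moves by $-N/4$ at a cost. Near $Q^*$ the mean dynamics are linear. Their eigenvalues include
$$\frac{\gamma e^{\mathrm i\psi}-1}{1+\mathrm i\gamma\lambda},\qquad\psi=\frac{2\pi n}N,\quad n\equiv1\pmod 4.$$
The real part has the sign of $\gamma\cos\psi+\gamma^2\lambda\sin\psi-1$. For large $N$, the point $Q^*$ is therefore linearly unstable once $\lambda>\sqrt{1-\gamma^2}/\gamma^2$.

**Scope.** The behaviour policies in Theorem 2 are adversarial and change at every iteration. The constants are not optimized, and the example requires $1-\gamma\le8\cdot10^{-9}$. The two theorems determine the exponent as $\gamma\to1$. They do not locate the threshold at the discount factors used in practice.

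**Open questions** include (1) the best constant in front of $(1-\gamma)^{1/3}$, and (2) the critical exponent when the behaviour policy must vary slowly.

**Conclusion.** For any admissible trace rule and a common update rate, online control is guaranteed to converge under all behaviour policies up to $\lambda$ of order $(1-\gamma)^{1/3}$, and no further. Longer returns require an additional assumption, such as commutativity.

## A Proof of Lemma 1

We use a continuous-time, stationary form of the distance recursion for Krasnosel'skii–Mann iterations (Baillon and Bruck, 1996; Cominetti et al., 2014; with errors, Bravo et al., 2019). We solve it with a concave barrier.

By continuity we may assume $\eta,M>0$. Let $m(\tau):=\sup_t\|q_{t+\tau}-q_t\|\le M$ and $\Phi_t:=q_t+\dot q_t$. Then $\|\Phi_t-\mathcal Tq_t\|\le\eta$ a.e. Since $q$ is bounded, $q_t=\int_0^\infty e^{-z}\Phi_{t-z}\,dz$. As $\mathcal T$ is non-expansive,
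$$\|\delta(q_t)\|\le\eta+\int_0^\infty e^{-z}m(z)\,dz.\tag{16}$$
If $M\le4\eta$, this already proves the lemma. Otherwise put $\vartheta:=2\sqrt{\eta/M}<1$.

The identity
$$q_{t+\tau}-q_t=\int_0^\tau e^{s-\tau}\int_0^\infty e^{-z}(\Phi_{t+s}-\Phi_{t-z})\,dz\,ds$$
gives $m\le\Gamma(m+2\eta)$, where
$$\Gamma g(\tau):=\int_0^\tau e^{s-\tau}\int_0^\infty e^{-z}g(s+z)\,dz\,ds.$$
The operator $\Gamma$ is positive, and $\Gamma1(\tau)=1-e^{-\tau}$.

Let $g(\tau):=2M(1-e^{-\vartheta\tau})$ and $\tau_0:=(\ln2)/\vartheta$. Direct integration gives
$$(g-\Gamma g)(\tau)=\frac{2M\vartheta^2}{1-\vartheta^2}\,e^{-\vartheta\tau}\big(1-e^{-(1-\vartheta)\tau}\big).$$
By concavity, $1-e^{-(1-\vartheta)\tau}\ge(1-\vartheta)(1-e^{-\tau})$. So on $[0,\tau_0]$,
$$g-\Gamma g\ge\frac{M\vartheta^2}{1+\vartheta}\,\Gamma1\ge2\eta\,\Gamma1.$$
Hence $m-g\le\Gamma(m-g)$ on $[0,\tau_0]$, while $m\le M\le g$ beyond $\tau_0$. The number $d:=\sup(m-g)_+$ therefore satisfies $d\le(1-e^{-\tau_0})d$, so $d=0$. Thus $m(z)\le2M\vartheta z=4\sqrt{\eta M}\,z$, and (16) completes the proof. ∎

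## B Proof of Lemma 2

Let $d_k:=Q_k-Q^\circ_{t_k}$ and $b:=(1-\gamma)\rho/4$. While $\|d_k\|\le\rho/2$, the policy $\pi_k$ is $\rho$-greedy for $Q^\circ_{t_k}$. Then (3), (9) and Taylor's formula give
$$d_{k+1}=(1-\alpha_k)d_k+\alpha_k(\overline L_kd_k+e_k+\omega_k'),$$
with $\|\overline L_k\|\le\gamma$ and $\|e_k\|\le b/2+\alpha_k\sup_t\|\ddot Q_t^\circ\|$. The noise $\omega'_k$ includes the draw of $\mu_k$. Given the past before that draw, it is centred and has bounded variance. We set it to zero from the first time that $\|d_k\|>\rho/2$.

We may assume $\|e_k\|\le b$ for all $k$. Otherwise some $\alpha_k$ exceeds a fixed constant, and the claimed bound is trivial for large $C$.

Let $X_k:=\sum_{i<k}\alpha_i\omega_i'$, and define $Y_0:=0$ and $Y_{k+1}:=(1-\alpha_k)Y_k+\alpha_k\omega_k'$. Since
$$X_{k+1}-Y_{k+1}=(1-\alpha_k)(X_k-Y_k)+\alpha_kX_k,$$
we have $\sup_k\|Y_k\|\le2\sup_k\|X_k\|$. Doob's inequality, applied to each component, gives $\sup_k\|Y_k\|\le b$ with probability at least $1-C\sum\alpha_k^2$.

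On this event we show by induction that $\|d_k-Y_k\|\le\rho/2-b$, which implies $\|d_k\|\le\rho/2$. The bound holds at $k=0$. If it holds up to $k$, then
$$\|d_{k+1}-Y_{k+1}\|\le(1-\alpha_k)(\rho/2-b)+\alpha_k(\gamma\rho/2+b)=\rho/2-b.\qquad∎$$

## C Properties of the wave

*Proof (Lemma 3).* The logistic function $\sigma$ satisfies $|\sigma''|\le\sigma'$ and $|\sigma'''|\le\sigma'$. Also $|\varphi^{(n)}|\le\theta^n/K^{n-1}$. For $K\ge10$, the chain rule gives
$$|F''|\le2\theta^2W,\qquad|F'''|\le2\theta^3W,\qquad|(\ln W)'|\le\theta.$$
We have $h\le3$ and $e^{3\theta}/(1-\ell\theta)\le1.05$. So each of $\max_{[u-h,u]}|F''|$, $|f''(u-h)|$ and $|f'''(u-h)|$ is at most $2.1\theta^2W(u)$.

From $f+\ell f'=F$ we obtain
$$Z(u)=\big[F+(3-\ell)F'+(3-3\ell+\ell^2)f''+f'''\big](u-h).$$
Expand $F(u-h)$ and $F'(u-h)$ around $u$. The coefficient of $F'(u)$ is $3-\ell-h=\ell$. The remainder is at most
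$$(h^2/2+3h+3+1)\cdot2.1\,\theta^2W\le40\theta^2W.\qquad∎$$

*Proof (Lemma 4).* Any point with $F\in[1/64,1/2]$ is steep, because $\ln63<K/2$. By (11),
$$|F'|\ge\theta/100\quad\text{wherever }F\in[1/64,1/2].\tag{17}$$
Since $|F'(i)|\le\theta/200$, we obtain $p_i\in[1/4,3/4]$. By construction, $G_i-F$ and its derivative vanish at $i$. Since $|F''|\le\theta^2/2$, we also have $|(G_i-F)''|\le\theta^2$.

Both terms of $F''=\sigma''(\varphi)\varphi'^2+\sigma'(\varphi)\varphi''$ have the sign of $-\varphi$. Hence $F$ is concave on $[-T/4,T/4]$ and convex on $[T/4,3T/4]$. Represent $i$ and $\tau:=u-i$ in $[-T/2,T/2]$, and put $\tau_1:=s-T/4$. From $F(i)\ge1-F(s)=F(T/2-s)$ we get $|i|\le T/4-\tau_1$.

For $|\tau|\le\tau_1$, the points $\tau\pm s$ lie where $F$ is convex, and $u$ lies where $F$ is concave. So $G_i-F$ is convex on this interval. It is therefore non-negative there.

For $\tau_1\le|\tau|\le T/2$, one of the points $\tau\pm s$ lies in $[-T/4,T/4]$, where $F\ge1/2$. Therefore
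$$G_i(u)\ge1-\tfrac1{200}-\tfrac1{32}+\tfrac18\ge F(u)+\tfrac1{16}.\tag{18}$$
This proves $G_i\ge F$.

(a) A non-negative function $g$ on $\mathbb R$ with $|g''|\le\theta^2$ satisfies $g'^2\le2\theta^2g$. Hence $|G_i'-F'|\le\theta\sqrt{6\kappa}\le\sqrt\kappa$ at $u$.

Since $3\kappa<1/16$, (18) forces $|\tau|\le\tau_1$. So at one of the points $\tau\pm s$ we have $F\in[F(s),1/2]$. At that point, (17) and the identity $f'+f''=F'+(1-\ell)f''$ give $|f'+f''|\ge\theta/100-\theta^2/2$. The point has weight at least $1/4$, so $I_i(u)\ge\theta/500$.

(b) Let $i$ be the grid point nearest to $u$. Then $F(i)\ge F(u)-\theta\Delta/4\ge1-1/200$, so $i\in\mathbb U$. Moreover, $G_i(u)-F(u)\le\theta^2\Delta^2/2<\kappa$. ∎
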